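# Information Capacity of Inner Products and Weighted Point Sets in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP scores an image and a text by an inner product in $\mathbb R^d$, whereas its loss, the symmetric InfoNCE, is minimized by the pointwise mutual information (PMI). Kernels on weighted point sets have been proposed to close this gap. We determine the size of the gap in the loss itself, for arbitrary encoders and temperatures.

First, we characterize the dimension that an inner product needs to capture $\ell$ nats, on every distribution in which a fraction $\eta>0$ of the pairs is mismatched. Up to factors polynomial in $1/\eta$, the accuracy and the size of the PMI, it lies between $1/\delta$ and $1/\delta^2$. Here $\delta$ is the cut distance from the data to the distributions with mutual information at most $\ell$.

Second, we construct distributions on which one Gaussian point in dimension $O(\ln^2 d)$ is exactly optimal and captures arbitrarily many nats, while the best $d$-dimensional inner product captures $(\frac34+o(1))(1-\eta)\ln\ln d$ nats. The separation persists for finite batches and in downstream linear classification.

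## 1 Introduction

CLIP (Radford et al., 2021) and ALIGN (Jia et al., 2021) train two encoders so that paired inputs have a large inner product. Compared with a constant score, a similarity can lower their population loss by at most the mutual information between the modalities. The PMI attains this bound (van den Oord et al., 2018).

Uesaka et al. (2025) asked how closely a given class of similarities can approach this optimum. They observed that a low-dimensional inner product cannot equal a PMI of high rank. They then introduced Weighted Point Set Embedding (WPSE) and proved it universal. These facts do not compare the two classes quantitatively. A matrix of high rank may be nearly free to approximate in the loss, and inner products also become universal as $d$ grows.

In this paper, we make the comparison. Our only structural assumption is that some fraction of the captions is unrelated to the images, a simple model of the noise in web data. First, we show that one distance between distributions determines, up to polynomial factors, the dimension that CLIP needs. Second, we show that point sets absorb mismatched pairs at a small cost, whereas inner products can lose almost all the information. On an explicit family we find the amount they retain, including its leading constant. Last, we extend the separation to finite batches and to linear classifiers.

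## 2 Related Work

### 2.1 Similarities beyond the inner product in practice

Alternatives to the inner product include late interaction (Khattab & Zaharia, 2020), hyperbolic distance (Desai et al., 2023), WPSE, and the logarithm of a kernel sum (Yoshida et al., 2026). In language modeling, the same restriction is called the softmax bottleneck. Yang et al. (2018) addressed it with mixtures of softmaxes, and Ganea et al. (2019) with pointwise nonlinearities.

### 2.2 Theoretical understanding of embedding dimension

Oko et al. (2025) related excess contrastive loss to downstream performance. Li et al. (2026) bounded the error of inner products from above by spectral tails. Yoshida et al. (2026) gave a low-dimensional example whose PMI is hard for CLIP to approximate. The strongest separations between one vector and many concern entrywise approximation (Jayaram, 2026; Jayaram et al., 2026) or error-free ranking (Agarwal et al., 2026).

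Those separations use a growing number of vectors and require accuracy on every pair. They do not bound the contrastive loss, which is an average and permits unbounded scores. Our results apply to this loss directly, and the gap is unbounded already for one point of fixed dimension.

Our proofs draw on several earlier ideas. The characterization is an information-theoretic counterpart of the equivalences between margin and discrepancy (Linial & Shraibman, 2009) and between approximate rank and factorization norms (Lee & Shraibman, 2009). Its constructive half uses the duality behind regularized maximum entropy (Dudík et al., 2007) and pseudoentropy (Vadhan & Zheng, 2012). Long & Servedio (2010) showed that random noise can defeat convex losses. Hiding a distribution by matching its low-order statistics is standard in statistical query lower bounds, and Theorem 5.3 adapts the construction of Diakonikolas et al. (2017).

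## 3 Problem setup

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C_\eta$ depends only on $\eta$. We write $h_\pm=\max(\pm h,0)$. All functions are measurable.

### 3.1 Symmetric InfoNCE and captured information

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ with marginals $P_X,P_Y$. Let $Q=P_X\otimes P_Y$ and $p=dP/dQ$. The PMI is $g^*=\ln p$, and we assume that the mutual information $I(P)=\mathbb E_Pg^*$ is finite. The *gain* of a similarity $g$ is the negative of its population symmetric InfoNCE:

$$
G(g)=\frac12\,\mathbb E_P\ln\frac{e^{g(x,y)}}{\mathbb E_{x'\sim P_X}e^{g(x',y)}}+\frac12\,\mathbb E_P\ln\frac{e^{g(x,y)}}{\mathbb E_{y'\sim P_Y}e^{g(x,y')}} .
$$

Constants have gain $0$, and $G(g)\le G(g^*)=I(P)$.

We say that $g$ has *rank at most $d$* if $g(x,y)=f_{\mathcal X}(x)^\top f_{\mathcal Y}(y)$ for some encoders into $\mathbb R^d$. The information captured in dimension $d$ is

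$$
I_d(P)=\sup\{G(g): g\text{ has rank at most }d\}.
$$

This supremum covers every architecture, normalization and temperature.

**Assumption 3.1 (Mismatched pairs).** For some $\eta\in(0,1)$, we have $p\ge\eta$.

Equivalently, $P=(1-\eta)\pi+\eta Q$, where the *clean* distribution $\pi$ has the same marginals as $P$.

### 3.2 Weighted point sets and downstream classification

WPSE maps $x$ and $y$ to finite sets $\{(w_i,u_i)\}$ and $\{(w'_j,v_j)\}$ of real weights and points. Its similarity is $\sum_{i,j}w_iw'_j\,k(u_i,v_j)$. We take $k(u,v)=e^{-|u-v|^2/2}$, so that

$$
e^{u^\top v}=e^{|u|^2/2}\,e^{|v|^2/2}\,k(u,v). \tag{1}
$$

A downstream *linear classifier* has logits that are affine in the image representation. For WPSE, this representation is $\sum_iw_ik(u_i,\cdot)$. The *excess risk* of a classifier is its softmax cross-entropy minus that of the Bayes classifier.

## 4 Capacity of the inner product via the cut distance

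### 4.1 Distance to distributions with little information

For $F\in L^1(Q)$, define the cut norm

$$
\|F\|_\square=\sup\bigl\{|\mathbb E_Q[F(x,y)\alpha(x)\beta(y)]|:\ \alpha,\beta\text{ take values in }[-1,1]\bigr\}.
$$

For $\ell\ge0$, let $\mathcal K_\ell$ be the set of densities $p'=dP'/dQ$ such that $P'$ has marginals $P_X,P_Y$ and $I(P')\le\ell$. Define

$$
\delta_\ell(P)=\inf_{p'\in\mathcal K_\ell}\|p-p'\|_\square .
$$

This measures how clearly product tests can reveal that $P$ carries more than $\ell$ nats.

### 4.2 Characterization of the required dimension

**Theorem 4.1.** Let Assumption 3.1 hold, and let $\ell\ge0$ and $0<\gamma\le1$.

**(a)** If $\delta_\ell(P)>0$ and $d\ge2+\dfrac{\ell^2}{\gamma\,\delta_\ell(P)^2}$, then $I_d(P)\ge\ell-\gamma$.

**(b)** If $I_d(P)>\ell+\gamma$, then

$$
\delta_\ell(P)\ge\frac{c\,\eta\gamma^5}{dH^5},\qquad H=\min\Bigl\{1+\|g^*_+\|_{L^2(P)},\ d\ln\frac{2d}\eta\Bigr\}. \tag{2}
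$$

In particular, however large the PMI is,

$$
\delta_\ell(P)\ge c\,\eta^2\gamma^5d^{-7}. \tag{3}
$$

Appendix A contains the proof.

**Remark.** The dimension needed for $\ell$ nats lies between $\delta_{\ell-\gamma}^{-1}$ and $\delta_{\ell+\gamma}^{-2}$, up to the displayed factors. Thus CLIP captures no more information than the least informative distribution that agrees with the data on product tests to precision $d^{-O(1)}$. The difficulty in (b) is that scores of low rank may be unbounded. Mismatched pairs control their negative part, and the rank controls their positive part.

Part (a) uses the following sampling lemma, which also applies to point sets.

**Lemma 4.2.** Suppose $g(x,y)=a(x)+b(y)+\mathbb E_\omega[\alpha_\omega(x)\beta_\omega(y)]$, where $a,b$ are bounded and $|\alpha_\omega(x)\beta_\omega(y)|\le\lambda$. Then $I_{d+2}(P)\ge G(g)-\lambda^2/(2d)$ for every $d\ge1$.

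## 5 Separation by weighted point sets

The statements in this section are proved in Appendix B.

### 5.1 Tolerance of point sets to mismatched pairs

**Theorem 5.1.** Suppose that the clean distribution $\pi$ has a PMI of rank at most $d$ that is bounded above by $L$. For every $M\ge1$, there is a WPSE similarity $g$ with one image point and $M$ text points in $\mathbb R^d$ such that

$$
\sup_{x,y}|g(x,y)-g^*(x,y)|\le\frac{C\,(1+L+\ln(1/\eta))}{M}.
$$

**Remark.** The gain of $g$ is within twice this error of $I(P)$. This uniform error is also the quantity in the downstream guarantee of Uesaka et al. (2025).

### 5.2 Limitation of the inner product

Let $\mathcal X=\mathcal Y$ be the unit sphere of $\mathbb R^n$, where $n\ge6$. Let $Q$ be uniform, and write $t=x^\top y$. A *spike distribution* of width $\varepsilon\le n^{-1/2}$ has density $p=\eta+b(t)$, where

- $b:\mathbb R\to[0,\infty)$ is even,
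- $b(t)e^{t^2/\varepsilon^2}$ is nonincreasing in $|t|$, and
- $\mathbb E_Qb(t)=1-\eta$.

Its marginals are uniform by rotational invariance. A correct caption fixes one linear attribute of the image and leaves the others free, so the relation is many-to-many. We use two examples.

**Example 1.** Let $b(t)=\eta\bigl(\exp(Le^{-t^2/\varepsilon^2})-1\bigr)$, with $L>0$ fixed by normalization. This is a spike because $(e^{Lz}-1)/z$ increases in $z$. Its PMI is $\ln\eta+Le^{-t^2/\varepsilon^2}$. By Eq. (1) with $u=xx^\top/\varepsilon$ and $v=-yy^\top/\varepsilon$, WPSE with **one point per input** in $\mathbb R^{n^2}$ is exactly optimal.

**Example 2.** Let $b(t)\propto e^{-t^2/\varepsilon^2}$. The clean PMI is linear in $xx^\top$, so CLIP in dimension $n^2$ is exactly optimal on clean data, and Theorem 5.1 applies. The conditional law of $y$ given $x$ under $P$ is a mixture of two softmaxes.

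**Theorem 5.2.** Let $P$ be a spike distribution of width $\varepsilon$.

**(a)** For fixed $n$ and $\eta$, we have $I(P)\ge(1-\eta-o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$.

**(b)** For every $d$ and every $\varepsilon$,

$$
I_d(P)\le(1-\eta)\Bigl(\frac34\ln n+\frac{21\ln d}{n-4}\Bigr)+C_\eta .
$$

**(c)** If $d\ge2^n$ and $\varepsilon$ is small enough in terms of $n$ and $d$, then

$$
I_d(P)\ge(1-\eta)\Bigl(\frac34\ln n+\frac{3\ln d}{2n}-\frac32\ln\ln(nd^{1/n})\Bigr)-C .
$$

In particular, for $n=\lfloor\log_2d\rfloor$ and all sufficiently small $\varepsilon$,

$$
I_d(P)=\tfrac34(1-\eta)\ln\ln d+O_\eta(\ln\ln\ln d).
$$

**Remark.** The bound in (b) does not depend on $\varepsilon$, while the gain of the one-point WPSE in Example 1 tends to infinity. In Example 2, dimension $n^2$ captures arbitrarily many nats of clean data. After one percent of the pairs are mismatched, even dimension $2^n$ captures at most $\frac34\ln n+O(1)$ nats.

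With more points, the inner product can be made to capture almost nothing.

**Theorem 5.3.** Let $n$ be large enough in terms of $\eta$. There are distributions $P$ satisfying Assumption 3.1, with $I(P)$ arbitrarily large, such that:

- WPSE with one image point and $4n+1$ text points in $\mathbb R^{n^2+n}$ has gain arbitrarily close to $I(P)$;
- $I_d(P)\le2^{-n/12}$ for all $d\le2^{n/8}$.

**Remark.** Large weights are necessary for such separations. Suppose the absolute weights of each set sum to at most $W$. Random Fourier features (Rahimi & Recht, 2007) express WPSE in the form of Lemma 4.2 with $\lambda=2W^2$. Dimension $d+2$ then matches it to within $2W^4/d$ nats. Moreover, an implementation that replaces the kernel by finitely many random features is itself an inner product, so our upper bounds apply to it.

### 5.3 Finite batches and downstream classification

For $B$ independent pairs from $P$, let $\mathcal L_B(g)$ be the average of $\mathbb E\ln\sum_{j=1}^Be^{g(x_1,y_j)-g(x_1,y_1)}$ and the same expression with the modalities exchanged. This is the expected training loss of CLIP. A constant score has loss $\ln B$.

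**Theorem 5.4.** Let $P$ be a spike distribution and $2\le B\le2^n$. Every $g$ of rank at most $2^n$ satisfies

$$
\mathcal L_B(g)\ge\ln B-\tfrac34\ln n-C_\eta\ln\ln n .
$$

In contrast, $\mathcal L_B(g^*)\le\eta\ln B+1$ for sufficiently small $\varepsilon$.

The gap is therefore visible at batch sizes polynomial in $n$. The next result gives a quantitative form of the softmax bottleneck.

**Theorem 5.5.** Fix $\eta\in(0,1)$ and $0<\kappa<1/3$. There is a constant $n$ and, for every large $K$, a $K$-class task such that:

- a linear classifier on a one-point WPSE in $\mathbb R^{n^2}$ has excess risk $o(1)$;
- every linear classifier on every representation of dimension at most $K^\kappa$ has excess risk $\Omega(\ln K)$.

## 6 Conclusion

When some pairs are mismatched, the cut distance to distributions with little information governs the dimension that CLIP needs. Weighted point sets escape this limit, and one point already gives an unbounded advantage in the contrastive loss.

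Our results concern the values of losses. They do not address optimization, and they do not separate the models in ranking, since the low-rank score $-t^2$ orders the pairs of a spike distribution correctly. Whether the exponents $1$ and $2$ in Theorem 4.1 can be brought together remains open.

## A Proofs of statements in Section 4

### A.1 Preliminaries

We use three classical results.

- **Donsker–Varadhan inequality.** If $P'$ has marginals $P_X,P_Y$ and $h$ is bounded, then $\mathbb E_{P'}h\le I(P')+\ln\mathbb E_Qe^h$.
- **Lewis's theorem** (Lewis, 1978). Every $r$-dimensional subspace of $L^1(P_Y)$ has a basis $\beta=(\beta_1,\dots,\beta_r)$ such that $\mathbb E[\beta\beta^\top/|\beta|]$ is the identity matrix. The integrand is $0$ where $\beta=0$.
- **Grothendieck's inequality** (Krivine, 1979). If $F$ is real and $\alpha,\beta$ take values in a Euclidean unit ball, then $|\mathbb E_Q[F\,\alpha(x)^\top\beta(y)]|\le2\|F\|_\square$.

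**Lemma A.1.** Let $h$ have rank at most $r$, with $\mathbb E_Q|h|\le N$. Then $h=\alpha(x)^\top\beta(y)$ almost everywhere, where $\alpha,\beta$ map into $\mathbb R^r$, $\mathbb E|\alpha|\le N$ and $\mathbb E|\beta|\le r$. For $u\ge1$, put

$$
R_u=\{|\alpha|\le uN\}\times\{|\beta|\le ur\}.
$$

Then $P(R_u^c)$ and $Q(R_u^c)$ are at most $2/u$. Moreover, for every density $p'=dP'/dQ$ and every $s:\mathcal X\to[0,1]$,

$$
\bigl|\mathbb E_P[sh\mathbf 1_{R_u}]-\mathbb E_{P'}[sh\mathbf 1_{R_u}]\bigr|\le2u^2Nr\,\|p-p'\|_\square . \tag{4}
$$

*Proof.* Almost all the functions $h(x,\cdot)$ lie in one subspace of $L^1(P_Y)$ of dimension at most $r$. Let $\beta$ be its Lewis basis. Taking the trace gives $\mathbb E|\beta|\le r$. The coefficient vector of $h(x,\cdot)$ is $\alpha(x)=\mathbb E_y[h(x,y)\beta(y)/|\beta(y)|]$, so $\mathbb E|\alpha|\le N$. Pad both vectors with zeros if necessary. Markov's inequality bounds the probability of $R_u^c$, and Grothendieck's inequality gives Eq. (4). ∎

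### A.2 Proof of Lemma 4.2

Replace the expectation over $\omega$ by an average of $d$ independent samples. The resulting score $\hat g$ has rank at most $d+2$ and mean $g$. By Hoeffding's lemma,

$$
\mathbb Ee^{\hat g(x,y)}\le e^{g(x,y)+\lambda^2/(2d)}.
$$

Jensen's inequality, applied to both log-normalizers, gives $\mathbb EG(\hat g)\ge G(g)-\lambda^2/(2d)$. Some sample attains this bound. ∎

### A.3 Proof of Theorem 4.1(a)

We may assume $\ell>0$. Put $\delta=\delta_\ell(P)/\sqrt2$.

The set $\mathcal K_\ell$ is convex, closed in $L^1(Q)$ by Fatou's lemma, and uniformly integrable. Hence it is weakly compact. Let $\mathcal T$ be the convex hull of the products $\alpha(x)\beta(y)$ of $\{\pm1\}$-valued functions. Then $\|p-p'\|_\square=\sup_{\psi\in\mathcal T}\mathbb E_Q[(p-p')\psi]$. By the minimax theorem (Sion, 1958), some $\psi\in\mathcal T$ satisfies

$$
\mathbb E_P\psi-\mathbb E_{P'}\psi\ge\delta\quad\text{for all }p'\in\mathcal K_\ell . \tag{5}
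$$

The function $\psi$ is constant on the cells of a finite product partition. A positive matrix can be scaled to have any prescribed positive row and column sums with equal totals (Sinkhorn, 1967). Thus for each $\lambda\ge0$ there are step functions $a_\lambda,b_\lambda$ such that

$$
p_\lambda=\exp\bigl(\lambda\psi+a_\lambda(x)+b_\lambda(y)\bigr)
$$

is the density of a distribution $P_\lambda$ with marginals $P_X,P_Y$. Among densities on this partition with these marginals, $p_\lambda$ is the unique maximizer of $\lambda\mathbb E_{P'}\psi-I(P')$. It is therefore continuous in $\lambda$, and $p_0=1$.

Let $\lambda$ be the first value in $[0,\ell/\delta]$ at which $I(P_\lambda)=\ell$. If there is none, let $\lambda=\ell/\delta$. In both cases $p_\lambda\in\mathcal K_\ell$.

Both normalizers of the score $\ln p_\lambda$ equal $1$. The functions $a_\lambda,b_\lambda$ have the same means under $P$ and $P_\lambda$. Hence Eq. (5) gives

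$$
G(\ln p_\lambda)=I(P_\lambda)+\lambda(\mathbb E_P\psi-\mathbb E_{P_\lambda}\psi)\ge I(P_\lambda)+\lambda\delta\ge\ell .
$$

By Lemma 4.2, $I_d(P)\ge\ell-\ell^2/(2\delta^2(d-2))\ge\ell-\gamma$. ∎

### A.4 Proof of Theorem 4.1(b)

Take $g$ of rank at most $d$ with $G(g)>\ell+\gamma$. After exchanging the modalities if necessary, the function

$$
h(x,y)=g(x,y)-\ln\mathbb E_{y'}e^{g(x,y')}
$$

satisfies $\mathbb E_Ph>\ell+\gamma$. It has rank at most $r=d+1$, and $\mathbb E_ye^{h(x,y)}=1$ for almost every $x$.

**Step 1: the negative part.** Since $\mathbb E_Pe^{h-g^*}=1$, we have $P(h-g^*>z)\le e^{-z}$. Thus $\mathbb E_Ph_+<\infty$, and

$$
\|h_+\|_{L^2(P)}\le\|g_+^*\|_{L^2(P)}+\sqrt2 . \tag{6}
$$

We have $\mathbb E_Qh_+\le\mathbb E_Qe^h=1$. By Assumption 3.1 and $\mathbb E_Ph>0$, we also have $\eta\,\mathbb E_Qh_-\le\mathbb E_Ph_-\le\mathbb E_Ph_+$. Therefore

$$
N:=1+\mathbb E_Q|h|\le2+\mathbb E_Ph_+/\eta<\infty . \tag{7}
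$$

Let $\alpha,\beta$ and $R_u$ be given by Lemma A.1.

**Step 2: the positive part.** Fix $u\ge1$. By the volume bound for covering numbers, the ball of radius $ur$ in $\mathbb R^r$ can be partitioned into at most $J=(5u^2Nr)^r$ cells of diameter at most $1/(uN)$.

Call a cell *light* if $\beta(y)$ falls in it with probability at most $1/(uJ)$. The light cells have total probability at most $1/u$. Suppose $(x,y)\in R_u$ and the cell of $\beta(y)$ is not light. Then $h(x,\cdot)$ varies by at most $1$ over this cell, so

$$
1=\mathbb E_{y'}e^{h(x,y')}\ge\frac{e^{h(x,y)-1}}{uJ}.
$$

Consequently, for every $u\ge1$,

$$
P\bigl(h>1+r\ln(5Nr)+(2r+1)\ln u\bigr)\le3/u .
$$

Integrating this tail gives $\|h_+\|_{L^2(P)}\le Cr\ln(2Nr)$. Insert this bound in Eq. (7) and use $\ln z\le2\sqrt z$ to obtain $N\le Cr^3/\eta^2$. It follows that $\|h_+\|_{L^2(P)}\le Cd\ln(2d/\eta)$. Together with Eqs. (6) and (7), this yields

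$$
\|h_+\|_{L^2(P)}\le CH,\qquad N\le CH/\eta .
$$

**Step 3: comparison.** Let $p'\in\mathcal K_\ell$ and $\tilde h=h\mathbf 1_{R_u}$. The Cauchy–Schwarz inequality, Eq. (4) and the Donsker–Varadhan inequality give, in turn,

$$
\begin{aligned}
\mathbb E_Ph&\le\mathbb E_P\tilde h+CH\sqrt{2/u},\\
\mathbb E_P\tilde h&\le\mathbb E_{P'}\tilde h+2u^2Nr\|p-p'\|_\square,\\
\mathbb E_{P'}\tilde h&\le\ell+\ln\mathbb E_Qe^{\tilde h}\le\ell+2/u .
\end{aligned}
$$

The last step uses $\mathbb E_Qe^{\tilde h}\le\mathbb E_Qe^h+Q(R_u^c)$.

Since $H\ge\ln2$, we can take $u$ to be a large constant multiple of $H^2/\gamma^2$ so that $CH\sqrt{2/u}+2/u\le\gamma/2$. Adding the three inequalities gives

$$
\frac\gamma2\le\frac{C\,dH^5}{\eta\gamma^4}\,\|p-p'\|_\square ,
$$

which proves Eq. (2). Finally, $H^5\le d^5\ln^5(2d/\eta)\le Cd^6/\eta$ gives Eq. (3). ∎

## B Proofs of statements in Section 5

### B.1 Proof of Theorem 5.1

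Let $h=f_{\mathcal X}^\top f_{\mathcal Y}$ be the clean PMI. Necessarily $L\ge0$. Put $\Lambda=1+L+\ln(1/\eta)$ and $z=e^{h/\Lambda}\in[0,e]$. Then $g^*=\Phi(z)$, where

$$
\Phi(z)=\ln\bigl(\eta+(1-\eta)z^\Lambda\bigr).
$$

For $z\ge1/e$, we have $0\le\Phi'(z)\le\Lambda/z\le e\Lambda$. For $z<1/e$, we have $0\le\Phi'(z)\le\Lambda z^{\Lambda-1}/\eta\le\Lambda$. By Jackson's theorem for Lipschitz functions, some polynomial $\sum_{j=0}^{M-1}c_jz^j$ is within $C\Lambda/M$ of $\Phi$ on $[0,e]$.

Now $z^j=e^{u^\top v_j}$ with $u=f_{\mathcal X}(x)$ and $v_j=jf_{\mathcal Y}(y)/\Lambda$. Eq. (1) turns this polynomial into the required similarity. ∎

### B.2 Hiding a spike from product tests

Under $Q$, the variable $t$ has density $\sigma(t)\propto(1-t^2)_+^{(n-3)/2}$. This density is even and nonincreasing in $|t|$. It is at most $C\sqrt n$ everywhere and at least $c\sqrt n$ for $|t|\le n^{-1/2}$.

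For a spike, the ratios of $b$ and $b\sigma$ to $e^{-t^2/\varepsilon^2}$ are nonincreasing in $|t|$. Hence, for every $A>0$,

$$
b\text{ and }b\sigma\text{ each have at least a fraction }\operatorname{erf}(A)\text{ of their mass in }|t|\le A\varepsilon . \tag{8}
$$

Taking $A=1$ and using $\int b\sigma\le1$, we obtain $\int b\le m$. Here $m=C_0/\sqrt n$ for an absolute constant $C_0\ge1$.

**Lemma B.1.** Put $\nu=n/2-1$. For $\xi\ne0$, we have $\|e^{i\xi t}\|_\square\le(n/|\xi|)^\nu$.

*Proof.* By the Funk–Hecke formula (Dai & Xu, 2013), the integral operator with kernel $e^{i\xi x^\top y}$ acts on spherical harmonics of degree $j$ by a scalar of modulus

$$
\Gamma(\nu+1)\,(2/|\xi|)^\nu\,|J_{\nu+j}(|\xi|)|.
$$

The Bessel functions satisfy $|J_{\nu+j}|\le1$, and $\Gamma(\nu+1)\le(n/2)^\nu$. The cut norm is at most the $L^2$ operator norm. ∎

**Lemma B.2.** Let $P$ be a spike distribution, let $0<\theta\le1/n$, and put $T=n^{3/4}\theta^{-3/(n-4)}$. There is a distribution $P'$ with uniform marginals such that

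$$
\|p-p'\|_\square\le2\theta,\qquad p'\le C_\eta T,\qquad I(P')\le(1-\eta)\ln T+C_\eta .
$$

*Proof.* We widen the spike and then restore its low frequencies. The mismatched pairs keep the corrected density nonnegative. Set

$$
\Omega=n\,(mn/\theta)^{1/(\nu-1)},\qquad a=\bigl(\eta/(m\Omega^3)\bigr)^{1/2}.
$$

Let $q$ be the convolution of $b$ with the uniform density on $[-a,a]$. Since $mn=C_0\sqrt n$ and $(mn)^{1/(\nu-1)}\le C$,

$$
q\le m/a=(m\Omega)^{3/2}\eta^{-1/2}\le C_\eta T .
$$

The superlevel sets of $b$ and $\sigma$ are centered intervals, so translating $b$ cannot increase $\int b\sigma$. Hence $\mathbb E_Qq\le1-\eta$.

The Fourier transform of $b-q$ is $F(\xi)=\hat b(\xi)\bigl(1-\frac{\sin a\xi}{a\xi}\bigr)$, and $|F(\xi)|\le m\min\{2,a^2\xi^2/6\}$. Its low-frequency part

$$
e(t)=\frac1{2\pi}\int_{|\xi|\le\Omega}F(\xi)\exp(i\xi t)\,d\xi
$$

is real and satisfies $|e|\le ma^2\Omega^3=\eta$. Therefore $\tilde p=\eta+q+e$ satisfies $0\le\tilde p\le q+2$.

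The difference $p-\tilde p$ has Fourier transform $F\mathbf 1_{|\xi|>\Omega}$. For a product test $\alpha\beta$, the function $\sigma(t)\,\mathbb E_Q[\alpha\beta\mid t]$ is in $L^1\cap L^2$. By Lemma B.1, its Fourier transform is at most $(n/|\xi|)^\nu$ in modulus. Since $\nu\ge2$, Plancherel's identity gives

$$
\|p-\tilde p\|_\square\le\frac1{2\pi}\int_{|\xi|>\Omega}2m\Bigl(\frac n{|\xi|}\Bigr)^\nu d\xi\le mn\Bigl(\frac n\Omega\Bigr)^{\nu-1}=\theta .
$$

In particular, $Z=\mathbb E_Q\tilde p$ is within $\theta$ of $1$. Put $p'=\tilde p/Z$. It depends only on $t$, so its marginals are uniform, and the first two claims follow. For the third, Jensen's inequality gives $\mathbb E_Q\ln(q+2)\le\ln3$, so

$$
\mathbb E_Q[\tilde p\ln\tilde p]\le\mathbb E_Q[(q+2)\ln(q+2)]\le(1-\eta)\ln(C_\eta T+2)+2\ln3 .
$$

Finally, $I(P')=Z^{-1}\mathbb E_Q[\tilde p\ln\tilde p]-\ln Z$ and $\theta\ln T\le C$. ∎

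### B.3 Proof of Theorem 5.2

**(a)** Apply the Donsker–Varadhan inequality to $\ln(1/\varepsilon)\mathbf 1_{|t|\le A\varepsilon}$. By Eq. (8),

$$
I(P)\ge(1-\eta)\operatorname{erf}(A)\ln(1/\varepsilon)-\ln(1+CA\sqrt n).
$$

Since $A$ is arbitrary, the claim follows.

**(b)** Apply Lemma B.2 with $\theta=c_1\eta^2/(nd^7)$, and put $\ell=I(P')$. Then $\delta_\ell(P)\le2\theta$. If the absolute constant $c_1$ is small enough, Eq. (3) fails for $\gamma=1$. Hence $I_d(P)\le\ell+1$. The claim follows from

$$
\ln T\le\frac34\ln n+\frac{21\ln d}{n-4}+C_\eta .
$$

**(c)** Put $\rho=d^{1/n}\ge2$. A polynomial of degree $D$ in $t$ has rank at most $\binom{n+D}n$. Use $\binom{n+D}nz^n(1-z)^D\le1$ with $z=3/(2\rho)\le3/4$, together with $-\ln(1-z)\le2z$. For $D\le n\rho/8$, this gives

$$
\binom{n+D}n\le(2\rho/3)^ne^{3D/\rho}\le d .
$$

Let $J=\lfloor n\rho/48\rfloor$. We may assume $J\ge5$, since otherwise the claim follows from $I_d\ge0$. Put $a=3(\ln J)/J\le1$. With $T_J$ the Chebyshev polynomial, define

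$$
W(t)=\frac{T_J(1+2a^2-2t^2)}{T_J(1+2a^2)} .
$$

The denominator equals $\cosh(2J\operatorname{arsinh}a)\ge e^{Ja}/2$. Hence $W(0)=1$, $|W|\le1$ on $[-1,1]$, and $|W|\le2J^{-3}$ for $a\le|t|\le1$. It follows that $\mathbb E_Q[t^2W^2]\le C\sqrt n\,a^3$.

Set $s^2=\sqrt n\,a^3$ and

$$
\lambda=\ln\frac1{s\sqrt n}\ge\frac34\ln n+\frac32\ln\rho-\frac32\ln\ln(n\rho)-C .
$$

Again we may assume $\lambda\ge0$. The polynomial

$$
\phi(t)=W(t)^2\,(\lambda-t^2/s^2)
$$

has degree $4J+2\le n\rho/8$, so its rank is at most $d$. It satisfies $\phi(0)=\lambda$ and $\mathbb E_Q\phi\ge-C$. Since $\phi\le(\lambda-t^2/s^2)_+$, we also have $\mathbb E_Qe^\phi\le1+Ce^\lambda s\sqrt n\le C$.

By Eq. (8), $\mathbb E_P\phi\to\eta\,\mathbb E_Q\phi+(1-\eta)\lambda$ as $\varepsilon\to0$, uniformly over spikes. By rotational invariance, for small $\varepsilon$,

$$
G(\phi)=\mathbb E_P\phi-\ln\mathbb E_Qe^\phi\ge(1-\eta)\lambda-C. \qquad ∎
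$$

### B.4 Proof of Theorem 5.3

On the same spheres, let

$$
p(t)=\eta\exp\Bigl(L\sum_{j\in\mathbb Z}e^{-(t-j/n)^2/\varepsilon^2}\Bigr),
$$

where $L>0$ is chosen so that $\mathbb E_Qp=1$. From $1\ge\eta e^{L/e}Q(|t|\le\varepsilon)$ we get

$$
L=O(\ln(1/\varepsilon)). \tag{9}
$$

Thus, as $\varepsilon\to0$, the density $p$ tends to $\eta$ uniformly outside any neighborhood of the points $j/n$. So $P$ puts mass at least $1-\eta-o(1)$ on a set of vanishing $Q$-measure, and $I(P)\to\infty$.

Dropping the terms with $|j|>2n$ changes $g^*$ by $o(1)$ uniformly on $[-1,1]$. Each remaining term is a constant times $e^{u^\top v_j}$, where

$$
u=(xx^\top,\,x),\qquad v_j=\varepsilon^{-2}(-yy^\top,\ 2jy/n).
$$

Eq. (1) now gives the first claim.

The function $p$ is smooth, positive and periodic. Hence $p=\sum_jc_je^{2\pi injt}$ with $|c_j|\le c_0$. By Lemma B.1,

$$
\|p-c_0\|_\square\le2c_0\sum_{j\ge1}(2\pi j)^{-\nu}\le4c_0(2\pi)^{-\nu}.
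$$

The constant test shows that $|1-c_0|$ obeys the same bound, so $c_0\le2$. Therefore

$$
\delta_0(P)=\|p-1\|_\square\le16(2\pi)^{-\nu}\le C\,2^{-1.32n}.
$$

For $\gamma=2^{-n/12}$ and $d\le2^{n/8}$, the right side of Eq. (3) is at least $c\eta^22^{-1.3n}$. Thus Eq. (3) fails for large $n$, and $I_d(P)\le\gamma$. ∎

### B.5 Proof of Theorem 5.4

By symmetry, it suffices to treat one half of the loss,

$$
\mathcal L=\mathbb E\ln\sum_{j=1}^Be^{g(x,y_j)-g(x,y_1)},
$$

where $(x,y_1)\sim P$ and the other $y_j$ are independent and uniform.

Since $\mathcal L\ge0$, we may assume $B>32n^{3/4}\ln^2n$. We may also assume $\mathcal L\le\ln B$. Put $A=16\ln n$, so that $A\le B/2$. Subtract a function of $x$ from $g$ to obtain $h$ with

$$
\mathbb E_y\min\{e^{h(x,y)},B\}=A\quad\text{for every }x .
$$

This leaves $\mathcal L$ unchanged, and $h$ has rank at most $2^n+1$. For each $x$, the normalization implies $P_Y(h>\ln B)\le A/B\le1/2$ and $P_Y(h\ge0)\ge1/B$.

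**Step 1: consequences of mismatched pairs.** The integrand of $\mathcal L$ is at least $\max_j(h(x,y_j)-h(x,y_1))_+$. Let $D(x)=\mathbb E_{y,y'}|h(x,y)-h(x,y')|$. Using only $j=2$, Assumption 3.1 gives $\mathbb ED\le2(\ln B)/\eta$. The two probability bounds above give $\mathbb E_yh_-\le BD(x)$ and $\mathbb E_yh_+\le\ln B+2D(x)$. Hence $\mathbb E_Q|h|\le C4^n/\eta$.

Next, consider $\lfloor B/(2A)\rfloor\ge B/(4A)$ of the negatives. For any one of them, all the others have $h\le\ln B$ with probability at least $1/2$. A mismatched $y_1$ also has $h\le\ln B$ with probability at least $1/2$. Therefore

$$
\mathcal L\ge\frac{\eta B}{16A}\,\mathbb E_Q(h-\ln B)_+ .
$$

By our assumptions on $B$ and $\mathcal L$,

$$
\mathbb E_Q(h-\ln B)_+\le C_\eta n^{-3/4}. \tag{10}
$$

**Step 2: comparison.** Let $s(x)$ be the conditional probability of the event $\sum_{j\ge2}\min\{e^{h(x,y_j)}/B,1\}\ge1$. The summands are independent, lie in $[0,1]$, and have total mean at least $A/2$. The Chernoff bound gives $s(x)\ge1-e^{-A/16}=1-1/n$.

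The random variable $\ln B-\ln\sum_je^{h(x,y_j)-h(x,y_1)}$ is always at most $n$. On this event it is at most $h(x,y_1)$. Take $R_u$ from Lemma A.1 with $u=n$. Take $P'$ from Lemma B.2 with $\theta=c\eta2^{-5n}$, so that $p'\le C_\eta n^{3/4}$. By Eq. (4),

$$
\ln B-\mathcal L\le\mathbb E_P[sh\mathbf 1_{R_u}]+3\le\mathbb E_{P'}h_++4 .
$$

Jensen's inequality and the normalization of $h$ give $\mathbb E_{P'}\min\{h_+,\ln B\}\le\ln(1+C_\eta n^{3/4}A)$. Eq. (10) gives $\mathbb E_{P'}(h-\ln B)_+\le C_\eta$. This proves the lower bound.

**Step 3: the optimal score.** Shuffle the $B$ texts. For $g=g^*$, the softmax is the posterior of the position of $y_1$, so $\mathcal L$ is the conditional entropy of that position. By Eq. (8), guessing the text that minimizes $|x^\top y_j|$ has error at most $\eta+o(1)$ as $\varepsilon\to0$. Fano's inequality gives $\mathcal L\le\ln2+(\eta+o(1))\ln B$. ∎

### B.6 Proof of Theorem 5.5

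Fix $n\ge6$ with $3\kappa/(n-4)<1/(n-1)$. Constants in this proof may depend on $n$ and $\eta$.

Take Example 1 with $\varepsilon=K^{-1/(n-1)}\ln^2K$. As in Eq. (9), $L=O(\ln K)$. Partition $\mathcal Y$ into $K$ cells $\mathcal Y_j$ of positive measure and diameter $O(K^{-1/(n-1)})$. The label $J$ is the index of the cell that contains $y$.

The PMI is $(L/\varepsilon)$-Lipschitz in $y$, so it varies by $o(1)$ on each cell. Thus, uniformly in $x$, $j$ and $y\in\mathcal Y_j$,

$$
\ln P(J=j\mid x)=g^*(x,y)+\ln P_Y(\mathcal Y_j)+o(1). \tag{11}
$$

Choose $y_j\in\mathcal Y_j$. The logits $g^*(x,y_j)+\ln P_Y(\mathcal Y_j)$ are affine in the one-point representation of $x$. By Eq. (11), their excess risk is $o(1)$. Eq. (11) and Theorem 5.2(a) also give

$$
I(X;J)=I(P)-o(1)\ge\frac{1-\eta-o(1)}{n-1}\ln K .
$$

Now let $\hat P(j\mid x)$ be the prediction of a linear classifier with finite risk on a representation of dimension $d\le K^\kappa$. For $y\in\mathcal Y_j$, put

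$$
h(x,y)=\ln\frac{\hat P(j\mid x)}{P_Y(\mathcal Y_j)} .
$$

This function has rank at most $d+2$, and the excess risk equals $I(X;J)-\mathbb E_Ph$. Since $\mathbb E_Qe^h=1$, Jensen's inequality gives $\mathbb E_Ph\le G(h)\le I_{d+2}(P)$.

In Eq. (2) we have $H\le1+L=O(\ln K)$. Apply Lemma B.2 with $\theta$ a small constant multiple of $1/(d\ln^5K)$. Then Eq. (2) fails in dimension $d+2$ for $\ell=I(P')$ and $\gamma=1$. Hence

$$
I_{d+2}(P)\le\frac{3(1-\eta)}{n-4}\ln d+O(\ln\ln K).
$$

The excess risk is therefore at least

$$
(1-\eta)\Bigl(\frac1{n-1}-\frac{3\kappa}{n-4}-o(1)\Bigr)\ln K=\Omega(\ln K). \qquad ∎
$$
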